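\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Kernel-Free Guarantees and a Sharp Exploration Threshold\\ for Time-Varying GP-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze GP-UCB with a constant exploration parameter $\beta$ when the objective follows a Markov Gaussian process with drift rate $\epsilon$. Bounds based on the maximum information gain become vacuous when the domain cannot be surveyed within the effective horizon $H=\min\{T,1/\epsilon\}$. We show that the algorithm limits its own exploration. For every kernel of variance at most one, on every compact domain, the average posterior variance at its queries is $\mathcal O(H^{-1/2})$, with a constant that depends only on $\beta$ and the noise level. The exponent is sharp. We then show that the single choice $\beta=2\log H-12\log\log H$ earns a fraction $\min\{1,\sqrt{\log H/\log n}\}$ of the oracle reward of any $n$ actions, up to a vanishing error, whatever the covariance. For squared exponential and Mat\'ern kernels, the same choice is asymptotically Bayes-optimal, uniformly over all compact subsets of $\mathbb R^d$. The coefficient $2$ is a sharp threshold on large domains: a smaller one loses a fixed fraction of the optimal reward, and a larger one loses almost all of it.
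\end{abstract}

\section{Introduction}

In many optimization problems the objective is expensive to evaluate, changes while it is being optimized, and has a domain too large to survey. The learner cannot expect to locate the global maximum. It must decide how long to search before it settles for a good action, knowing that this action will eventually deteriorate.

The GP-UCB rule of \citet{srinivas} makes this decision through one number. It models the objective as a Gaussian process (GP) and queries a maximizer of the posterior mean plus $\sqrt\beta$ posterior standard deviations. The usual analysis takes $\beta$ large enough for a union bound over the domain, and bounds the cost of exploration by the maximum information gain.

\citet{bogunovic} extended this analysis to objectives that drift at a rate $\epsilon$. \citet{mandl} recently showed that in this model $\beta$ can be held constant in time. For the squared exponential kernel on a fixed domain, they bound the information gain per round by $\widetilde{\mathcal O}(\epsilon^{1/2})$ and the average regret by $\widetilde{\mathcal O}(\epsilon^{1/4})$. Balancing their bound suggests $\beta\propto\log(1/\epsilon)$, and their simulations show the same trend. As they point out, this calculation tunes an upper bound and does not identify the best parameter of the policy.

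These bounds charge the algorithm for learning the whole objective. Observations remain useful for about
\[
H=\min\{T,1/\epsilon\}
\]
rounds, where $T$ is the horizon. If the domain contains $H$ nearly independent points, the maximum information gain is of order $T$ and the bounds give no useful guarantee. This happens with short lengthscales and in moderate dimension. It is also the regime in which a poor choice of $\beta$ is most costly.

This paper gives an analysis that does not use the maximum information gain. There are three main results, all for the unmodified algorithm, and all including the static case $\epsilon=0$.

First, for fixed $\beta$ the average posterior variance at the queries is $\mathcal O(H^{-1/2})$ for \emph{every} kernel (Theorem~\ref{thm:main}). Along the path that GP-UCB follows, the $\epsilon^{1/2}$ information rate therefore requires no smoothness and no bound on the dimension or the size of the domain. Second, GP-UCB competes with the oracle of every finite subset of the domain at once, with the best possible approximation ratio (Theorem~\ref{thm:reward} and Corollary~\ref{cor:ratio}). Third, for standard kernels on $\mathbb R^d$ we determine the best average reward of any policy up to $o(1)$, uniformly in the domain, and show that GP-UCB attains it (Theorem~\ref{thm:bayes}). On large domains, any best constant parameter satisfies
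\[
\beta=2\log H+\mathcal O(\log\log H).
\]
In that regime the logarithmic rule of \citet{mandl} is thus a property of the policy, and its slope is $2$ for every dimension, lengthscale and noise level.

The closest earlier work on large domains is by \citet{wuthrich}. They study the best value found on a static, noise-free objective with $n$ actions. They prove the ratio $\sqrt{\log T/\log n}$ for symmetrized acquisition rules that search for the maximum and the minimum together, and a weaker bound for the standard rules. For independent arms, limited search is classical in infinitely many-armed bandits \citep{berry}, and the Gittins index of a patient agent is close to an upper confidence bound with multiplier $\sqrt{2\log H}$ \citep{changlai,russo}. This makes the coefficient $2$ plausible, but the index theorem does not cover correlated or drifting arms. \citet{satisficing} limit exploration by modifying Thompson sampling, and \citet{singhvi} prove first-order Bayes optimality of UCB rules in a high-dimensional linear model. \citet{iwazaki} and \citet{zheng} also improve on the maximum information gain by following the actual queries. Their arguments localize the queries near the maximizer of a static smooth function on a fixed domain.

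Section~\ref{sec:setting} describes the model. Section~\ref{sec:free} states the kernel-free bounds and explains the proof idea. Section~\ref{sec:threshold} treats Bayes optimality and the choice of $\beta$, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem setting}
\label{sec:setting}

Let $\cS$ be a compact metric space, possibly finite. Let $k$ be a continuous kernel with $k(x,x)\le1$ whose centered GP has continuous sample paths. Given independent $g_1,g_2,\ldots\sim\mathcal{GP}(0,k)$, the model of \citet{bogunovic} is
\[
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1},\qquad \rho=\sqrt{1-\epsilon}.
\]
We allow $\epsilon\in[0,1/2]$, with $H=T$ when $\epsilon=0$. In round $t$ a policy chooses $x_t\in\cS$ and observes $y_t=f_t(x_t)+z_t$, where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. The choice is measurable with respect to the history $\cF_{t-1}$, which includes any independent random seed of the policy.

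Write $\mu_{t-1}(x)$ and $\sigma_{t-1}^2(x)$ for the mean and variance of $f_t(x)$ given $\cF_{t-1}$. Time-varying GP-UCB with parameter $\beta>0$ selects, with any measurable tie-breaking,
\begin{equation}
x_t\in\arg\max_{x\in\cS}\big\{\mu_{t-1}(x)+b\,\sigma_{t-1}(x)\big\},\qquad b=\sqrt\beta.
\label{eq:ucb}
\end{equation}
We call the maximum value $U_t$ in \eqref{eq:ucb} the \emph{index}, and set $s_t=\sigma_{t-1}(x_t)$.

For a sequence of random variables, put $\Eb[X_t]=T^{-1}\sum_{t=1}^T\E[X_t]$. For the rule \eqref{eq:ucb}, define the average reward and the average queried variance by
\[
V_\beta=\Eb[f_t(x_t)]=\Eb[U_t-bs_t],\qquad \Gamma_\beta=\Eb[s_t^2].
\]
Let $V^\star$ be the supremum of $\Eb[f_t(x_t)]$ over all policies. The oracle rewards are
\[
M_n=\sup_{A\subseteq\cS,\ 1\le|A|\le n}\E\max_{x\in A}f_1(x),\qquad M_\infty=\E\max_{x\in\cS}f_1(x).
\]
Recall that $0\le M_n\le\sqrt{2\log n}$. The expected average regret of GP-UCB is $M_\infty-V_\beta$, and $V^\star-V_\beta$ is the part of it that a better policy could avoid. A policy that ignores its observations has reward zero. We abbreviate
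\[
N_\beta=(1+\sqrt\beta)^4e^{\beta/2},\qquad L=\log H,\qquad \Delta=\frac{\log L}{\sqrt L},\qquad \beta^\star=2L-12\log L .
\]
The following condition is used only in Section~\ref{sec:threshold}.

\begin{assumption}[Regularity and decay]
\label{ass}
The kernel is defined on $\mathbb R^d$, has $k(x,x)=1$, and for some $K_0>0$ and $\alpha\in(0,1]$ satisfies
\[
1-k(x,x')\le K_0\|x-x'\|^{2\alpha},\qquad |k(x,x')|\le K_0(1+\|x-x'\|)^{-d-1}.
\]
\end{assumption}

It holds for the squared exponential kernel and for Mat\'ern kernels of every smoothness $\nu>0$.

\section{Kernel-Free Bounds}
\label{sec:free}

On a large domain there is always an uncertain point available, so a bound on $\Gamma_\beta$ cannot come from exhausting the uncertainty. We show instead that GP-UCB usually holds a point good enough to outbid the uncertain ones.

\subsection{Exploration with a constant parameter}

\begin{theorem}[Kernel-free exploration bound]
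\label{thm:main}
There is a constant $C$, depending only on $\sigma$, such that for every $\cS$, $k$, $\epsilon$, $T$ and $\beta$,
\[
\Gamma_\beta\le C\,N_\beta\,H^{-1/2}.
\]
\end{theorem}

The expected information collected by the algorithm is $\frac12\sum_t\E\log(1+s_t^2/\sigma^2)\le T\Gamma_\beta/(2\sigma^2)$. For fixed $\beta$ it is therefore $\mathcal O(\sqrt T+T\sqrt\epsilon)$. In comparison, the maximum information gain equals $\frac T2\log(1+\sigma^{-2})$ on any domain with $T$ independent points of unit variance. The theorem also shows that the algorithm earns its own index, up to an average error $b\,\Eb[s_t]=\mathcal O(H^{-1/4})$.

The proof is in Appendix~\ref{app:main}. Consider first $\epsilon=0$, and ignore powers of $\beta$. A query with posterior standard deviation $s$ has probability at least of order $s\,e^{-\beta/2}$ of giving a lasting improvement: from then on, the upper confidence bound of that point exceeds the present index by order $s^2$. This holds whatever is queried later, because the posterior mean of a single point is a Brownian motion run on the clock of its own variance reduction. The minimum of the \emph{future} indices therefore rises by order $s^3e^{-\beta/2}$ in expectation. These increments are nonnegative and telescope. To handle drift, we take the future minimum after applying an inverse hyperbolic sine and adding a linear trend. The telescoping identity is the recursion of \citet{lindley} run backward in time, and the running minimum is reminiscent of the prevailing charge of \citet{weber}.

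The exponent cannot be improved, with or without drift.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $\cS=[0,1]^d$ and $k(x,x')=\exp(-\|x-x'\|^2/2)$. There are $c,C>0$, depending only on $\beta$ and $\sigma$, such that $H\ge C$ and $d\ge C\sqrt H$ imply
\[
cH^{-1/2}\le\Gamma_\beta\le CH^{-1/2},\qquad cH^{1/4}\le V_\beta\le CH^{1/4}.
\]
\end{proposition}

\subsection{Average reward for an arbitrary covariance}

A fixed $\beta$ does not in general give vanishing regret, even on a static problem \citep{takeno}. The next result gives a benchmark that it does attain.

\begin{theorem}[Kernel-free reward bound]
\label{thm:reward}
There is a constant $C$, depending only on $\sigma$, such that for every $\cS$, $k$, $\epsilon$, $T$, $\beta$ and every $n\ge2$,
\[
V_\beta\ \ge\ \min\Big\{1,\sqrt{\tfrac{\beta}{2\log n}}\Big\}\,M_n-\frac{\min\{1,ne^{-\beta/2}\}}{1+\beta}-C\sqrt\beta\,\Big(\frac{N_\beta}{H}\Big)^{1/4}.
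\]
\end{theorem}

Thus $e^{\beta/2}$ acts as a number of arms. The algorithm competes with an oracle that sees $f_t$ on the best subset of roughly this size, and pays about $(e^{\beta/2}/H)^{1/4}$ per round for doing so. It is not told the subset, and adding actions to the domain never weakens the guarantee. Taking $e^{\beta/2}$ slightly below $H$ gives the following.

\begin{corollary}[Approximation ratio]
\label{cor:ratio}
There are $C,H_0$, depending only on $\sigma$, such that for $H\ge H_0$ and every $\cS$ and $k$,
\[
V_{\beta^\star}\ \ge\ \sup_{n\ge2}\ \min\Big\{1,\sqrt{\tfrac{\log H}{\log n}}\Big\}\,M_n-C\Delta .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:reward}. No policy has a better ratio in general. For $n\ge H$ independent standard arms, $M_n=\sqrt{2\log n}-o(1)$, while Theorem~\ref{thm:bayes}(i), applied to $k(x,x')=(1-|x-x'|)_+$ on $\{1,\ldots,n\}$, gives $V^\star\le\sqrt{2\log H}+o(1)$.

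\paragraph{Comparison with previous guarantees.}
This is the ratio that \citet{wuthrich} obtain for their symmetrized rules. Corollary~\ref{cor:ratio} obtains it for the standard one-sided rule, under noise and drift, and for the reward averaged over all rounds. Our error term is additive, whereas their noise-free bound is scale invariant. They also use $\beta=2\log n$, and we do not address their open question about the best value found with that parameter.

\section{Bayes optimality and the exploration threshold}
\label{sec:threshold}

For the usual kernels in a fixed dimension, Corollary~\ref{cor:ratio} is asymptotically tight on each individual domain. Call $\cS\subset\mathbb R^d$ \emph{large} if it contains at least $HL^5$ points at mutual distance at least one.

\subsection{The optimal average reward}

\begin{theorem}[Optimality and threshold]
\label{thm:bayes}
Under Assumption~\ref{ass} there are constants $C,K,H_0$, depending only on $(\sigma,d,\alpha,K_0)$, such that the following hold for $H\ge H_0$ and every compact $\cS\subset\mathbb R^d$.
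\begin{enumerate}[label=(\roman*)]
\item The optimal reward and the reward at $\beta^\star$ satisfy
\[
\min\{M_\infty,\sqrt{2L}\}-C\Delta\ \le\ V_{\beta^\star}\ \le\ V^\star\ \le\ \min\{M_\infty,\sqrt{2L}\}+C\Delta .
\]
If $\cS$ is large, then $V_{\beta^\star}\ge\sqrt{2L}-C\Delta$.
\item If $\beta\le2L$, then $V_\beta\le\sqrt{L+\beta/2}+C\Delta$.
\item If $\cS$ is large and $\beta\ge2L+K\log L$, then $V_\beta\le C\log L$.
\end{enumerate}
In particular, on a large domain every $\beta$ with $V_\beta\ge V_{\beta^\star}$ satisfies $|\beta-2\log H|=\mathcal O(\log\log H)$.
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. Its main additional tool is a maximal inequality for the posterior mean over all of $\mathbb R^d$, valid for every adaptive policy. Part (ii) combines this inequality with the bound on exploration behind Theorem~\ref{thm:main}.

The content of (i) is its uniformity. The gap $V^\star-V_{\beta^\star}$ tends to zero however the domain grows with $H$, even when the regret of every policy diverges. On a fixed domain, the polynomial rates of \citet{mandl} are stronger than the rate $\Delta$.

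\subsection{Dependence of $\beta$ on $\epsilon$}

Let $T\ge1/\epsilon$, let the domain be large, and take $\beta=a\log(1/\epsilon)$ with $\epsilon\to0$. Theorem~\ref{thm:reward}, inequality \eqref{eq:Mn} below, and Theorem~\ref{thm:bayes} give
\[
\sqrt{\frac a2}-o(1)\le\frac{V_\beta}{V^\star}\le\sqrt{\frac{2+a}4}+o(1)\quad\text{if }0<a<2,
\qquad
\frac{V_\beta}{V^\star}\le o(1)\quad\text{if }a>2.
\]
A slope slightly below $2$ loses a small fraction of the reward, while a slope slightly above $2$ loses nearly all of it. For the squared exponential kernel, the balancing argument of \citet{mandl} gives $a=(1+d)/2$. That value is derived for a fixed domain, and for $d\ge4$ it should not be carried over to large ones.

The proof of (iii) uses only that the parameter exceeds $2L+K\log L$ in each round. It therefore also covers union-bound schedules $\beta_t\ge2\log|\cS|$ on large finite domains with $|\cS|\ge HL^{K/2}$. That proof further gives $\Gamma_\beta\ge1/(2L^2)$ at $\beta=2L+K\log L$. Hence the constant in Theorem~\ref{thm:main} must grow exponentially in $\beta$.

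\section{Conclusion}
\label{sec:conclusion}

With a constant exploration parameter, the information that GP-UCB collects is controlled by $\beta$ and the effective horizon, whatever the kernel and the domain. This gives reward guarantees in the regime where the maximum information gain is linear. For standard kernels it also gives Bayes optimality uniformly over domains, and it locates the best parameter on large domains at $2\log(1/\epsilon)$ to leading order when $T\ge1/\epsilon$.

The threshold results are asymptotic. We have not optimized the coefficient $12$ in $\beta^\star$, and the true $\log\log H$ correction matters at practical horizons. We have not determined the best parameter on a fixed small domain, such as the grid simulated by \citet{mandl}. The analysis also assumes a known drift rate and exact maximization of the acquisition function.

\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{adler} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
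\bibitem[Berry et~al.(1997)]{berry} D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 1997.
\bibitem[Bogunovic et~al.(2016)]{bogunovic} I.~Bogunovic, J.~Scarlett, and V.~Cevher. Time-varying Gaussian process bandit optimization. \emph{AISTATS}, 2016.
\bibitem[Chang and Lai(1987)]{changlai} F.~Chang and T.~L. Lai. Optimal stopping and dynamic allocation. \emph{Advances in Applied Probability}, 1987.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Lindley(1952)]{lindley} D.~V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 1952.
\bibitem[Mandl and Kekkonen(2026)]{mandl} M.~Mandl and H.~Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
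\bibitem[Revuz and Yor(1999)]{revuz} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem[Russo(2019)]{russo} D.~Russo. A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. arXiv:1904.04732, 2019.
\bibitem[Russo and Van~Roy(2022)]{satisficing} D.~Russo and B.~Van~Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 2022.
\bibitem[Singhvi et~al.(2026)]{singhvi} P.~Singhvi, Y.~Zou, and A.~Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
\bibitem[Srinivas et~al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem[Takeno et~al.(2025)]{takeno} S.~Takeno, Y.~Inatsu, and M.~Karasuyama. Regret analysis for randomized Gaussian process upper confidence bound. \emph{Journal of Artificial Intelligence Research}, 2025.
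\bibitem[Weber(1992)]{weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 1992.
\bibitem[W\"uthrich et~al.(2021)]{wuthrich} M.~W\"uthrich, B.~Sch\"olkopf, and A.~Krause. Regret bounds for Gaussian-process optimization in large domains. \emph{NeurIPS}, 2021.
\bibitem[Zheng(2026)]{zheng} Y.~Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}

\section{Kernel-Free Exploration Bound}
\label{app:main}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

\subsection{The posterior recursion}

We work in the reproducing kernel Hilbert space of $k$ and write $\phi_x=k(x,\cdot)$. Under any policy, the covariance of $f_t$ given $\cF_{t-1}$ is $\langle\phi_x,P_{t-1}\phi_{x'}\rangle$ for an operator $0\preceq P_{t-1}\preceq I$. Gaussian conditioning gives the Kalman recursion $\mu_0=0$, $P_0=I$,
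\begin{equation}
a_t=\frac{P_{t-1}\phi_{x_t}}{\sqrt{s_t^2+\sigma^2}},\qquad
\mu_t=\rho(\mu_{t-1}+a_tZ_t),\qquad
P_t=\rho^2(P_{t-1}-a_t\otimes a_t)+\epsilon I .
\label{eq:kalman}
\end{equation}
Here $Z_t=(y_t-\mu_{t-1}(x_t))/\sqrt{s_t^2+\sigma^2}$ is standard normal and independent of $\cF_{t-1}$. Iterating,
\begin{equation}
\mu_t=\sum_{j\le t}\rho^{t-j+1}a_jZ_j,\qquad I-P_t=\sum_{j\le t}\rho^{2(t-j+1)}a_j\otimes a_j .
\label{eq:unrolled}
\end{equation}
Thus $J_t:=\E\|\mu_t\|^2=\E\tr(I-P_t)=\sum_{j\le t}\rho^{2(t-j+1)}\E\|a_j\|^2$. Since $\|P_{t-1}\phi_{x_t}\|\le s_t$, we have $\|a_t\|^2\le\min\{1,s_t^2/\sigma^2\}$. Also $\sum_{i=1}^T\rho^{2i}\le H$. Hence $J_t\le H$ for $t\le T$ under every policy, and under GP-UCB
\begin{equation}
\frac1T\sum_{t=1}^TJ_{t-1}\le\sigma^{-2}H\,\Gamma_\beta,\qquad J_T\le\sigma^{-2}T\,\Gamma_\beta .
\label{eq:J}
\end{equation}
For a fixed $x_0\in\cS$ we have $U_t\ge\mu_{t-1}(x_0)$ and $\E|\mu_{t-1}(x_0)|\le1$. Together with $\|\phi_x\|\le1$, this gives
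\begin{equation}
\E[(-U_t)_+]\le1,\qquad |U_t|\le\|\mu_{t-1}\|+b .
\label{eq:U}
\end{equation}

\subsection{Two elementary lemmas}

\begin{lemma}[Brownian barrier]
\label{lem:barrier}
Let $W$ be a standard Brownian motion, $\eta=1/(1+b)$ and $r_0\in(0,1]$. For a universal $c>0$, with probability at least $c\,\eta^2e^{-b^2/2}\sqrt{r_0}$,
\[
W(r)-b\min\{r,1\}+(r-1)_+/\eta\ \ge\ \eta\sqrt{r_0}\qquad\text{for all }r\ge r_0 .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\eta\sqrt{r_0}\le\eta\le1$. By time inversion, $X(v)=(1+v)W(1/(1+v))-W(1)$ and $X'(v)=W(1+v)-W(1)$ are Brownian motions, and $W(1),X,X'$ are independent. Consider the events
\[
\{W(1)\ge b+2\eta\},\qquad
\{X(v)\ge-\eta+\gamma v\ \ \forall v\le1/r_0\},\qquad
\{X'(v)\ge-\eta-v/\eta\ \ \forall v\ge0\}.
\]
On their intersection, for $r\in[r_0,1]$,
\[
W(r)/r=W(1)+X(1/r-1)\ge b+\eta+\gamma(1/r-1)\ge b+\gamma/r,
\]
and for $r>1$ we have $W(r)\ge b+\eta-(r-1)/\eta$. So the required inequality holds.

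Integrating the normal density over $[b+2\eta,b+3\eta]$ shows that the first event has probability at least $c\eta e^{-b^2/2}$. The third has probability $1-e^{-2}$. By scaling, the second has probability $\Pp\{\gamma+W(v)-\eta v\ge0\ \forall v\le1\}$. Replacing $\eta$ by $1$ and using the first-passage density of Brownian motion with drift, this is at least
\[
\int_1^\infty\frac{\gamma}{\sqrt{2\pi v^3}}\,e^{-(v-\gamma)^2/(2v)}\,dv\ \ge\ \gamma\int_1^\infty\frac{e^{-v/2}}{\sqrt{2\pi v^3}}\,dv .
\]
Multiplying the three probabilities proves the lemma.
\end{proof}

\begin{lemma}[Change of scale]
\label{lem:sinh}
Let $\Lambda>0$, $\psi(u)=\arsinh(u/\Lambda)$ and $z\ge1$. If $u,w\in\mathbb R$ satisfy $\sqrt z\,u\ge w-\Lambda(z-1)$, then $\psi(u)+\frac32\log z\ge\psi(w)$.
\end{lemma}

\begin{proof}
Let $\theta=\psi(w)$. By the arithmetic--geometric mean inequality,
\[
\sinh\theta-\sqrt z\,\sinh(\theta-\tfrac32\log z)
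=\tfrac12\big[e^\theta(1-z^{-1})+e^{-\theta}(z^2-1)\big]
\ge\sqrt{(1-z^{-1})(z^2-1)}\ge z-1 .
\]
Hence $u\ge\Lambda\sinh(\theta-\frac32\log z)$, which is the claim.
\end{proof}

\subsection{The future minimum of the index}

\begin{proposition}
\label{prop:key}
Let $\delta\in(0,1]$ and $\Lambda=(1+b)/\delta$. Under GP-UCB:
\begin{enumerate}[label=(\alph*)]
\item $\Eb\big[s_t^3\,\one\{|U_t|\le\Lambda\}\big]\le\delta^3+CN_\beta/(\delta H)$.
\item If $\Eb[U_t^2]\le\Lambda^2$ and $\E|U_{T+1}|\le\Lambda T/H$, then $\Gamma_\beta\le\delta^2+C\big(N_\beta/(\delta H)\big)^{2/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a cap $D\in\{\Lambda,\infty\}$, let $\psi$ be as in Lemma~\ref{lem:sinh}, and put $\kappa=\log(1/\rho)\le\epsilon$. For $1\le t\le T+1$ define
\[
\Theta_t=\psi(\min\{U_t,D+1\})+3\kappa(t-1),\qquad m_t=\min_{t\le j\le T+1}\Theta_j .
\]
Since $m_t=\min\{\Theta_t,m_{t+1}\}$, we have $m_{t+1}-m_t=(m_{t+1}-\Theta_t)_+$. Therefore
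\begin{equation}
\sum_{t=1}^T(m_{t+1}-\Theta_t)_+=\Theta_{T+1}-m_1 .
\label{eq:telescope}
\end{equation}

\noindent\textbf{Step 1 (the future of the queried point).}
Fix $t$, condition on $\cF_{t-1}$, and write $x=x_t$, $s=s_t$. For $h\ge0$ put
\[
Y_h=\sum_{j=0}^{h-1}\rho^{-j}a_{t+j}(x)Z_{t+j},\qquad Q_h=\sum_{j=0}^{h-1}\rho^{-2j}a_{t+j}(x)^2 .
\]
Induction in \eqref{eq:kalman} gives
\[
\rho^{-h}\mu_{t+h-1}(x)=\mu_{t-1}(x)+Y_h,\qquad
\rho^{-2h}\sigma_{t+h-1}^2(x)=s^2-Q_h+k(x,x)(\rho^{-2h}-1).
\]
The second expression is nonnegative, and $x$ remains available in round $t+h$. It follows that
\begin{equation}
\rho^{-2h}-1\ge(Q_h-s^2)_+,\qquad
\rho^{-h}U_{t+h}\ge\mu_{t-1}(x)+Y_h+b\sqrt{(s^2-Q_h)_+}\,.
\label{eq:future}
\end{equation}
On an extension of the probability space, $Y_h=B(Q_h)$ for a process $B$ that is a standard Brownian motion conditionally on $\cF_{t-1}$. To see this, join the partial sums of $Z_t,Z_{t+1},\ldots$ by independent Brownian bridges. Then $Y_h$ is the value at time $h$ of a stochastic integral with a piecewise constant predictable integrand and quadratic variation $Q_h$. The Dambis--Dubins--Schwarz theorem \citep[Theorem~V.1.7]{revuz} represents such an integral as a Brownian motion evaluated at its quadratic variation.

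\medskip\noindent\textbf{Step 2 (a lasting improvement).}
Suppose $s\ge\delta$ and $U_t\le D$. Let $\eta=1/(1+b)$, so that $\Lambda s\ge1/\eta$. Put $W(r)=B(s^2r)/s$ and $r_0=s^2/(s^2+\sigma^2)$. For $h\ge1$, the number $r=Q_h/s^2$ is at least $Q_1/s^2=r_0$. Using \eqref{eq:future}, $U_t=\mu_{t-1}(x)+bs$ and $\sqrt{(1-r)_+}\ge1-\min\{r,1\}$, we obtain
\[
\rho^{-h}U_{t+h}-U_t+\Lambda(\rho^{-2h}-1)\ \ge\ s\big[W(r)-b\min\{r,1\}+(r-1)_+/\eta\big].
\]
On the event of Lemma~\ref{lem:barrier}, the right side is at least $g:=\eta s\sqrt{r_0}\le1$ for all $h\ge1$ simultaneously. Lemma~\ref{lem:sinh} with $z=\rho^{-2h}$ then gives $\psi(U_{t+h})+3\kappa h\ge\psi(U_t+g)$. The same holds with $U_{t+h}$ replaced by $D+1$, because $U_t+g\le D+1$. So on this event, as $\Lambda\ge1$,
\[
m_{t+1}-\Theta_t\ \ge\ \psi(U_t+g)-\psi(U_t)\ \ge\ \frac{g}{2(\Lambda+|U_t|)} .
\]
We multiply by the probability of the event and use $r_0\ge s^2/(1+\sigma^2)$ and $\eta^3e^{-\beta/2}=(1+b)/N_\beta$. This yields
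\begin{equation}
\E\big[(m_{t+1}-\Theta_t)_+\mid\cF_{t-1}\big]\ \ge\ \frac{c(1+b)}{N_\beta}\cdot\frac{s_t^3\,\one\{s_t\ge\delta,\ U_t\le D\}}{\Lambda+|U_t|}.
\label{eq:gain}
\end{equation}

\noindent\textbf{Step 3 (the boundary terms).}
Apply Step 1 with $t=1$, and let $G=\sup_{v\ge0}\{-B(v)-(v-1)_+\}\ge0$. Splitting at $v=1$ gives $\E G\le\sqrt{2/\pi}+1/2\le2$. By \eqref{eq:future}, $\rho^{-h}U_{1+h}\ge B(Q_h)\ge-G-\Lambda(\rho^{-2h}-1)$ for all $h\ge0$. Lemma~\ref{lem:sinh} gives $m_1\ge\psi(-G)\ge-G/\Lambda$. At the other end, $\Theta_{T+1}\le3\epsilon T+(1+\min\{|U_{T+1}|,D\})/\Lambda$. Hence
\[
\frac1T\,\E[\Theta_{T+1}-m_1]\le3\epsilon+\frac{3+\E\min\{|U_{T+1}|,D\}}{\Lambda T}.
\]
The right side is at most $7/H$ if $D=\Lambda$, and also if $D=\infty$ under the hypotheses of (b). In both cases \eqref{eq:telescope} and \eqref{eq:gain} give
\begin{equation}
\Eb\Big[\frac{s_t^3\,\one\{s_t\ge\delta,\ U_t\le D\}}{\Lambda+|U_t|}\Big]\le\frac{CN_\beta}{(1+b)H}.
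\label{eq:master}
\end{equation}

\noindent\textbf{Step 4 (conclusion).}
For (a), take $D=\Lambda$ and bound the denominator by $2\Lambda$ on $\{|U_t|\le\Lambda\}$. Rounds with $s_t<\delta$ contribute at most $\delta^3$. For (b), take $D=\infty$. H\"older's inequality and \eqref{eq:master} give
\[
\Eb\big[s_t^2\one\{s_t\ge\delta\}\big]\le\Big(\frac{CN_\beta}{(1+b)H}\Big)^{2/3}\Big(\Eb\big[(\Lambda+|U_t|)^2\big]\Big)^{1/3},
\]
and the last expectation is at most $4\Lambda^2$. The remaining rounds contribute at most $\delta^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Gamma=\Gamma_\beta$, which is a deterministic number, and define $\delta$ by $1/\delta=H^{1/4}+\sqrt{H\Gamma}/\sigma$. By \eqref{eq:J} and \eqref{eq:U},
\[
\big(\Eb[U_t^2]\big)^{1/2}\le b+\sqrt{H\Gamma}/\sigma\le\Lambda,\qquad
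\E|U_{T+1}|\le b+\sqrt{T\Gamma}/\sigma\le\Lambda\sqrt{T/H}\le\Lambda T/H .
\]
Proposition~\ref{prop:key}(b) therefore gives
\[
\Gamma\le H^{-1/2}+CN_\beta^{2/3}H^{-1/2}+CN_\beta^{2/3}H^{-1/3}\Gamma^{1/3}.
\]
By Young's inequality, the last term is at most $\Gamma/2+CN_\beta H^{-1/2}$. Since $N_\beta\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here constants may also depend on $\beta$. By \eqref{eq:J}, $V_\beta^2\le\Eb\|\mu_{t-1}\|^2\le\sigma^{-2}H\Gamma_\beta$. In view of Theorem~\ref{thm:main}, it suffices to prove $V_\beta\ge cH^{1/4}$.

Choose a constant $A$ with $\Gamma_\beta\le AH^{-1/2}$ and $T^{-1}\sum_tJ_{t-1}\le AH^{1/2}$, and put $h=16\sqrt A\,H^{-1/4}$. By Markov's inequality, in a uniformly random round, with probability at least $1/2$,
\begin{equation}
s_t\le h/8,\qquad \|\mu_{t-1}\|^2+\tr(I-P_{t-1})\le8A\sqrt H .
\label{eq:good}
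\end{equation}
Consider such a round. For large $H$ and each $i\le d$, we can change only the $i$th coordinate of $x_t$ to obtain $x^i\in\cS$ with $k(x_t,x^i)=p:=\sqrt{1-h^2}$. Since $k(x^i,x^j)=p^2$ for $i\ne j$, the vectors $w_i=(\phi_{x^i}-p\phi_{x_t})/h$ are orthonormal. If $d\ge128A\sqrt H/\min\{1,\beta\}$, then by \eqref{eq:good} some $i$ satisfies
\[
\langle\mu_{t-1},w_i\rangle^2+\langle w_i,(I-P_{t-1})w_i\rangle\le\min\{1,\beta\}/16 .
\]
For this $i$ we have $\mu_{t-1}(x^i)\ge p\mu_{t-1}(x_t)-bh/4$ and $\sigma_{t-1}(x^i)\ge3h/4-s_t$. Comparing $x^i$ with $x_t$ in \eqref{eq:ucb} gives
\[
(1-p)\,\mu_{t-1}(x_t)\ge b(h/2-2s_t)\ge bh/4 .
\]
As $0<1-p\le h^2$, we get $\mu_{t-1}(x_t)\ge b/(4h)$. In every round $\mu_{t-1}(x_t)\ge U_t-b$. Thus \eqref{eq:U} gives $V_\beta\ge b/(8h)-1-b$, which is at least $cH^{1/4}$ for large $H$.
\end{proof}

\section{Kernel-Free Reward Bound}
\label{app:reward}

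\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Put $q=\max\{b,\sqrt{2\log n}\}$, $\theta=b/q$ and $e_n=\min\{1,ne^{-\beta/2}\}/(1+\beta)$. Note that $\theta M_n\le b$.

\medskip\noindent\textbf{Step 1 (the index is large).}
Fix $A\subseteq\cS$ with $|A|\le n$, and let $x^\star$ maximize $f_t$ over $A$. Define
\[
\xi=\sum_{x\in A}\big(f_t(x)-\mu_{t-1}(x)-q\sigma_{t-1}(x)\big)_+ .
\]
A standard normal $Z$ satisfies $\E(Z-q)_+\le e^{-q^2/2}/(1+q^2)$, so $\E\xi\le e_n$. Multiplying $f_t(x^\star)\le\mu_{t-1}(x^\star)+q\sigma_{t-1}(x^\star)+\xi$ by $\theta$ gives
\begin{equation}
\theta f_t(x^\star)\le U_t-(1-\theta)\mu_{t-1}(x^\star)+\xi .
\label{eq:theta}
\end{equation}
Given $\cF_{t-1}$, the process $f_t-\mu_{t-1}$ is centered Gaussian, and its covariance is dominated by the prior covariance. Adding an independent centered Gaussian process restores the prior law. By Jensen's inequality, $\E\max_A(f_t-\mu_{t-1})\le\E\max_Af_t$. Hence
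\[
\E\,\mu_{t-1}(x^\star)\ge\E\max_Af_t-\E\max_A(f_t-\mu_{t-1})\ge0 .
\]
Taking expectations in \eqref{eq:theta} and the supremum over $A$ yields $\E U_t\ge\theta M_n-e_n$.

\medskip\noindent\textbf{Step 2 (the index is earned).}
Let $\delta=(N_\beta/H)^{1/4}$. If $\delta>1$, the theorem follows from $V_\beta\ge\Eb[U_t]-b$. Otherwise let $\Lambda=(1+b)/\delta$. Proposition~\ref{prop:key}(a) and Jensen's inequality give $\Eb[s_t\one\{|U_t|\le\Lambda\}]\le C\delta$. By Markov's inequality and \eqref{eq:U}, $\Eb[s_t\one\{|U_t|>\Lambda\}]\le(\Eb[U_t]+2)/\Lambda$. Since $1/\Lambda\le\delta$ and $b/\Lambda\le\delta\le1$,
\[
V_\beta\ge\Big(1-\frac b\Lambda\Big)\Eb[U_t]-Cb\delta\ge\theta M_n-e_n-\delta\,\theta M_n-Cb\delta .
\]
The bound $\theta M_n\le b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For large $H$ we have $L\le\beta^\star\le2L$ and $N_{\beta^\star}/H\le CL^{-4}$. Both error terms in Theorem~\ref{thm:reward} are then at most $C/\sqrt L$. Since $M_n\le\sqrt{2\log n}$, replacing $\beta^\star$ by $2L$ in the leading term changes it by at most $\sqrt{2L}-\sqrt{\beta^\star}\le C\Delta$.
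\end{proof}

\section{Bayes Optimality and the Threshold}
\label{app:bayes}

Assumption~\ref{ass} is now in force, constants may depend on $(\sigma,d,\alpha,K_0)$, and $H$ is sufficiently large. We use the Hilbert space of $k$ on $\mathbb R^d$, so that $\mu_t$ and $a_t$ are continuous functions on all of $\mathbb R^d$. For the inequalities of Dudley, Borell--TIS and Sudakov--Fernique, see \citet[Chapters~1--2]{adler}.

\subsection{A maximal inequality for every policy}

\begin{lemma}
\label{lem:cosh}
Fix any policy and $t\le T$. Let $(w_i)$ be a countable deterministic family with $\|w_i\|\le1$, and let $X_i=\langle\mu_t,w_i\rangle$. For all $\lambda>0$,
\begin{equation}
\E[\cosh(\lambda X_i)-1]\le\tfrac12\lambda^2e^{\lambda^2/2}\,\E X_i^2 .
\label{eq:cosh}
\end{equation}
If $\sum_i\E X_i^2\le n$ with $n\ge8$, then for $v\ge4$,
\[
\Pp\{\sup_iX_i^2>v\}\le2nve^{-v/2},\qquad \E\sup_iX_i^2\le2\log n+C\log\log n .
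\]
\end{lemma}

\begin{proof}
By \eqref{eq:unrolled}, $X=X_i$ is a sum of conditionally Gaussian martingale increments with total conditional variance $Q=\langle w_i,(I-P_t)w_i\rangle\le1$. Hence $\E Q=\E X^2$ and $\E[\cosh(\lambda X)e^{-\lambda^2Q/2}]=1$. It follows that
\[
\E[\cosh(\lambda X)-1]\le e^{\lambda^2/2}\,\E\big[(\cosh(\lambda X)-1)e^{-\lambda^2Q/2}\big]=e^{\lambda^2/2}\,\E\big[1-e^{-\lambda^2Q/2}\big],
\]
which gives \eqref{eq:cosh}. For the tail bound, take $\lambda=\sqrt v$, sum over $i$, and use Markov's inequality with $\cosh v-1\ge e^v/4$. Integrating the tail from $v=2\log n+2\log\log n$ gives the last claim.
\end{proof}

Let $A\subset\mathbb R^d$ be $r$-separated with $r\le1$. By the decay condition, the absolute row sums of its Gram matrix are at most $Cr^{-d}$, and hence so is its operator norm. Equivalently,
\begin{equation}
\sum_{z\in A}\phi_z\otimes\phi_z\preceq Cr^{-d}I .
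\label{eq:bessel}
\end{equation}
Let $\pi_j$ round each coordinate down to the lattice $2^{-j}\mathbb Z^d$. Let $j_0$ be the least integer with $2^{-\alpha j_0}\le L^{-3}$, and put $\mathcal G=2^{-j_0}\mathbb Z^d$ and $[x]=\pi_{j_0}x$. By the regularity condition and \eqref{eq:bessel},
\begin{equation}
\|\phi_x-\phi_{[x]}\|\le CL^{-3},\qquad \sum_{z\in\mathcal G}\E\mu_t(z)^2\le L^CJ_t\le L^CH\quad(t\le T).
\label{eq:grid}
\end{equation}

\begin{lemma}
\label{lem:sup}
For any policy and $0\le t\le T$, with suprema taken over $\mathbb R^d$ and a constant $K_1$,
\begin{align}
\E\sup_x|\mu_t(x)-\mu_t([x])|^2&\le CL^{-5},\label{eq:osc}\\
\E\sup_x\mu_t(x)^2&\le2\log(1+J_t)+C\log L,\label{eq:supmean}\\
\Pp\{\sup_x\mu_t(x)^2>2L+K_1\log L\}&\le C/L.\label{eq:suptail}
\end{align}
\end{lemma}

\begin{proof}
For $j>j_0$, consider the vectors $\phi_z-\phi_{\pi_{j-1}z}$ with $z\in2^{-j}\mathbb Z^d$. Their norms are at most $C2^{-\alpha j}$. By \eqref{eq:bessel}, their squared inner products with $\mu_t$ have total expectation at most $C2^{jd}H$. After rescaling, Lemma~\ref{lem:cosh} gives
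\[
\Big(\E\sup_x|\mu_t(\pi_jx)-\mu_t(\pi_{j-1}x)|^2\Big)^{1/2}\le C2^{-\alpha j}\sqrt{j+L}.
\]
Summing over $j>j_0$ proves \eqref{eq:osc}. Next apply Lemma~\ref{lem:cosh} to $(\phi_z)_{z\in\mathcal G}$ with $n=8+L^CJ_t$, as allowed by \eqref{eq:grid}. Since $J_t\le H$, this gives \eqref{eq:supmean} and \eqref{eq:suptail} for the supremum over $\mathcal G$. By \eqref{eq:osc} and the inequalities of Minkowski and Markov, both extend to $\mathbb R^d$ after increasing the constants.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}

\paragraph{Part (i).}
Every policy has $\E f_t(x_t)=\E\mu_{t-1}(x_t)$. By \eqref{eq:supmean} and $J_t\le H$, we get $V^\star\le\sqrt{2L+C\log L}\le\sqrt{2L}+C\Delta$. Trivially $V^\star\le M_\infty$. This proves the upper bound.

For the lower bound, let $n=\lfloor H\rfloor$. Corollary~\ref{cor:ratio} gives $V_{\beta^\star}\ge M_n-C\Delta$. Call the sets $\{x:[x]=z\}$, for $z\in\mathcal G$, cells.

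Suppose that $\cS$ meets at most $n$ cells, and choose one point of $\cS$ in each. By Dudley's bound, the oscillation of $f_1$ within a cell has mean at most $CL^{-3}$. By Borell--TIS, it is sub-Gaussian about its mean with parameter $CL^{-3}$. The largest oscillation thus has mean at most $CL^{-3}\sqrt L$, and $M_n\ge M_\infty-C\Delta$.

Otherwise, choose $n$ points of $\cS$ in distinct cells. A ball of radius $L$ meets at most $L^C$ cells. A greedy selection therefore retains $n'\ge n/L^C$ of the points at mutual distance at least $L$, and their correlations are at most $K_0/L$. The expected maximum of $n'$ independent standard normal variables is at least $\sqrt{2\log n'}-C\log\log n'/\sqrt{\log n'}$. Sudakov--Fernique comparison with these variables, scaled by $\sqrt{1-K_0/L}$, gives
\begin{equation}
M_{\lfloor H\rfloor}\ge\sqrt{2L}-C\Delta .
\label{eq:Mn}
\end{equation}
The two cases prove the lower bound. Cells have diameter less than one, so a large domain falls under the second case.

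\paragraph{Part (ii).}
Let $\delta=L^{-1}(e^{\beta/2}/H)^{1/4}\le1/L$, so that $\Lambda=(1+b)/\delta\ge L$. By \eqref{eq:supmean} and $\beta\le2L$, we have $\E U_t^2\le CL\le\Lambda^2$ for all $t\le T+1$. Proposition~\ref{prop:key}(b) applies and gives $\Gamma_\beta\le L^C(e^{\beta/2}/H)^{1/2}$. By \eqref{eq:J}, $T^{-1}\sum_tJ_{t-1}\le L^Ce^{\beta/4}\sqrt H$. Jensen's inequality and \eqref{eq:supmean} now yield
\[
V_\beta^2\le2\log\Big(1+\frac1T\sum_{t=1}^TJ_{t-1}\Big)+C\log L\le L+\frac\beta2+C\log L,
\]
which proves (ii).

\paragraph{Part (iii).}
Take $K=K_1+1$. We show that the algorithm almost always queries an uncertain point, and then that such queries earn little.

\medskip\noindent\textbf{Step 1 (the queries are uncertain).}
Let $A\subseteq\cS$ be $1$-separated with $|A|\ge HL^5$. By \eqref{eq:bessel},
\[
\E\sum_{x\in A}\big(\mu_{t-1}(x)^2+1-\sigma_{t-1}^2(x)\big)\le C\,\E\big[\|\mu_{t-1}\|^2+\tr(I-P_{t-1})\big]\le CH .
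\]
With probability at least $1-C/L$, some summand is therefore at most $L^{-4}$. The corresponding $x$ has $|\mu_{t-1}(x)|\le L^{-2}$ and $\sigma_{t-1}(x)\ge1-L^{-4}$. Compare $x$ with $x_t$ in \eqref{eq:ucb} and use \eqref{eq:suptail}. With probability at least $1-C/L$,
\begin{equation}
s_t\ge\sigma_{t-1}(x)+\frac{\mu_{t-1}(x)-\mu_{t-1}(x_t)}{b}\ge1-\frac2{L^2}-\sqrt{\frac{2L+K_1\log L}{2L+K\log L}}\ge\frac1L .
\label{eq:uncertain}
\end{equation}

\noindent\textbf{Step 2 (uncertain queries earn little).}
If $s_t\ge1/L$, then \eqref{eq:kalman} and \eqref{eq:grid} give
\[
a_t([x_t])\ge\frac{s_t^2-CL^{-3}s_t}{\sqrt{1+\sigma^2}}\ge cL^{-2}.
\]
Consequently,
\begin{equation}
\one\{s_t\ge1/L\}\cosh\mu_{t-1}([x_t])\le CL^4\sum_{z\in\mathcal G}a_t(z)^2\cosh\mu_{t-1}(z).
\label{eq:charge}
\end{equation}
For fixed $z$, the recursion \eqref{eq:kalman} gives $\E[\cosh(\mu_t(z)/\rho)\mid\cF_{t-1}]=e^{a_t(z)^2/2}\cosh\mu_{t-1}(z)$. Comparing power series, with $\rho^{-2j}-1\le j\epsilon2^j\le\epsilon4^j$, gives $\cosh(u/\rho)\le\cosh u+\epsilon(\cosh2u-1)$. Hence
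\[
\tfrac12\E\big[a_t(z)^2\cosh\mu_{t-1}(z)\big]\le\E\cosh\mu_t(z)-\E\cosh\mu_{t-1}(z)+\epsilon\,\E[\cosh(2\mu_t(z))-1].
\]
Sum over $t$, apply \eqref{eq:cosh} with $\lambda=1$ and $\lambda=2$, and then sum over $z$ using \eqref{eq:grid}. The result is
\[
\Eb\Big[\sum_{z\in\mathcal G}a_t(z)^2\cosh\mu_{t-1}(z)\Big]\le L^CH\Big(\frac1T+\epsilon\Big)\le2L^C .
\]
By \eqref{eq:charge} and Jensen's inequality, $\Eb\big[|\mu_{t-1}([x_t])|\,\one\{s_t\ge1/L\}\big]\le C\log L$. By \eqref{eq:osc}, the same bound holds with $x_t$ in place of $[x_t]$. Finally, the Cauchy--Schwarz inequality, \eqref{eq:supmean} and \eqref{eq:uncertain} give
\[
\Eb\big[|\mu_{t-1}(x_t)|\,\one\{s_t<1/L\}\big]\le\sqrt{CL\cdot C/L}\le C .
\]
Adding the two contributions proves (iii).

For the last assertion, let $\cS$ be large and $V_\beta\ge V_{\beta^\star}\ge\sqrt{2L}-C\Delta$. Part (iii) excludes $\beta\ge2L+K\log L$. If $\beta\le2L$, part (ii) gives $\sqrt{L+\beta/2}\ge\sqrt{2L}-C\Delta$, and hence $\beta\ge2L-C\log L$. \qed

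\end{document}
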